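\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Hb{\mathbb{H}}
\def\Fc{\mathcal{F}}
\def\Pc{\mathcal{P}}
\def\Kc{\mathcal{K}}
\def\eps{\varepsilon}
\def\ev{\mathbf{e}}
\def\la{\langle}
\def\ra{\rangle}

\title{Equilibrium under Time-Inconsistency: Drift and Intensity Control of Markov Processes with an Absolutely Continuous Resolvent}
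\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies infinite-horizon stochastic control problems that are time-inconsistent because of general discounting. Wang, Yu, Zhang and Zhou proved that a relaxed feedback equilibrium exists when one controls the drift of a uniformly elliptic diffusion with H\"older data. We replace ellipticity by the absolute continuity of the resolvent of the uncontrolled process. The state is a Markov process on a Polish space, and the control changes its drift and jump intensities through a bounded Girsanov kernel. The action space is compact, the data are continuous in the action and merely Borel in the state, and the reward is integrable and of bounded variation in time, in the supremum norm. The theorem covers diffusions under H\"ormander's condition and strong Feller processes in infinite dimensions. We also give a necessary and sufficient condition for equilibrium, which needs no assumption on the resolvent. For nonexplosive diffusions with real-analytic vector fields, however degenerate, we obtain an equilibrium that is Borel on each leaf of the associated foliation. Finally, the resolvent condition cannot be dropped: we construct a problem on $\R^7$ with smooth bounded data that has no Borel relaxed feedback equilibrium.
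\end{abstract}

\section{Introduction}

An agent who does not discount exponentially will in general wish to revise a plan made earlier. Following Strotz \cite{Strotz}, one treats the agent's successive selves as players and looks for a policy from which none of them wants to deviate. In diffusion models this leads to the extended HJB system of \cite{BKM} and the equilibrium HJB (EHJB) equation of \cite{Yong}. The existence of an equilibrium has therefore mostly been studied as a regularity problem for nonlocal PDEs.

Relaxed controls have made general existence theorems possible. Vanishing entropy regularization was used for Markov decision processes in \cite{BHWZ}. Wang, Yu, Zhang and Zhou \cite{WYZZ} carried it over to drift control of a uniformly elliptic diffusion on an infinite horizon. They showed that a strong solution of the EHJB system yields an equilibrium \cite[Theorem 4.1]{WYZZ}, and that such a solution exists \cite[Theorem 4.2]{WYZZ}. Their data are H\"older in the state and Lipschitz in the action, and their reward has a H\"older time derivative. Finite-horizon mean field games were then treated by entropy regularization in \cite{BWYZ}, and by a direct fixed-point argument in \cite{WZ}. The latter allows a measurable drift and keeps uniform ellipticity.

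On a finite horizon, L\"u, Ma and Wang \cite{LMW1} proved classical well-posedness for a controlled, uniformly elliptic diffusion with smooth data and a unique Lipschitz optimizer of the Hamiltonian. In \cite{LMW2} they studied degenerate diffusions. They constructed set-valued solutions and showed that an equilibrium with a continuous value need not exist. They obtained such an equilibrium when the diffusion is locally uniformly elliptic outside a closed set on which the state does not move. These existence theorems for feedback equilibria do not apply to a particle whose velocity is noisy and controlled, to jump diffusions, or to stochastic PDEs. They also leave open whether degeneracy can destroy equilibrium itself, and not only the continuity of its value.

This paper addresses both points for controls that act through a Girsanov change of measure. For a diffusion, this means that the control moves the drift in the directions of the noise, which is automatic in \cite{WYZZ}. Under the standing Assumptions \ref{as:X}--\ref{as:r}, our contributions are the following.

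Firstly, we characterize equilibria without any nondegeneracy (Theorem \ref{thm:char}). A Borel feedback is an equilibrium if and only if it maximizes the Hamiltonian outside a set in which the state spends no time. The spatial gradient is replaced by a gradient along the noise, which exists even when the value function is discontinuous. The equilibrium inequality then holds at every initial state, uniformly over all deviations.

Secondly, we prove that an equilibrium exists whenever the resolvent of the uncontrolled process is absolutely continuous with respect to one fixed measure (Theorem \ref{thm:exist}). This is our main result. It requires no bound on the densities and no PDE estimate. It contains \cite[Theorem 4.2]{WYZZ}, with the state equation understood in the weak sense (Corollary \ref{cor:elliptic}). It also applies under H\"ormander's bracket condition and to strong Feller processes, with or without jumps (Proposition \ref{prop:L}). The discount function may be discontinuous. If a nonexplosive diffusion has real-analytic vector fields, no bracket condition is needed to obtain an equilibrium that is Borel on each leaf (Theorem \ref{thm:analytic}).

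Thirdly, we show that the resolvent condition cannot be removed (Theorem \ref{thm:counter}). There is a smooth problem that satisfies all the assumptions of \cite{WYZZ} except ellipticity and has no Borel relaxed feedback equilibrium. The same construction shows that the leafwise equilibria of Theorem \ref{thm:analytic} cannot always be assembled into a Borel map.

Several ingredients come from earlier work. Fixed points in a weak topology on Markov policies go back to \cite{Borkar,BG} and were used under time-inconsistency in \cite{WZ}. Weak compactness of Girsanov densities is due to \cite{Benes}. In \cite{HLP}, a domination condition on the transition laws is combined with an energy estimate to obtain strong convergence of martingale integrands, and we follow that pattern. Treating the derivative in the evaluation time as a bounded source term is central to \cite{LMW1,LMW2}; see also the BSDE approach of \cite{HP}. Our counterexample adapts an idea from Levy's stochastic game with deterministic transitions \cite{Levy}, in which a sign propagates backwards along an ergodic map; see also \cite{Simon}. We do not treat control of the diffusion coefficient, so our results do not contain those of \cite{LMW1,LMW2}. We neither use nor study entropy regularization.

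Section \ref{sec:model} sets up the model. Section \ref{sec:char} characterizes equilibria, Section \ref{sec:exist} proves the existence results, and Section \ref{sec:counter} constructs the counterexample.

\subsection{Notations}
We write $\|\cdot\|$ for the supremum norm over all variables that are not displayed, and $\Pc(U)$ for the probability measures on $U$ with the weak topology. For $\varpi\in\Pc(U)$ we put $f^\varpi(t,x):=\int_U f(t,x,a)\varpi(da)$, and $f^\pi(t,x):=f^{\pi(x)}(t,x)$ if $\pi$ is a $\Pc(U)$-valued function of $x$. The space $W^{1,2,\mathrm{ul}}_p$ consists of the functions $u$ on $[0,\infty)\times\R^d$ for which $u,\partial_tu,D_xu,D_x^2u$ are bounded in $L^p$ uniformly over unit cylinders. Its time-independent analogue is $W^{2,\mathrm{ul}}_p$. Manifolds are Hausdorff and second countable.

\section{Model Setup}\label{sec:model}

The state space $E$ is Polish and the action space $U$ is a nonempty compact metric space. A filtered measurable space carries probability measures $(\P_x)_{x\in E}$, and under each $\P_x$ we use the usual augmentation $(\Fc_t)$ of the filtration.

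The noise has two parts, either of which may be absent. The first is a cylindrical $(\Fc_t)$-Brownian motion $W$ on a separable Hilbert space $\Hb_0$, for instance $\R^\ell$. The second is an $(\Fc_t)$-Poisson random measure $\mathsf N$ with intensity $dt\,\nu(d\zeta)$, where $\nu$ is a $\sigma$-finite measure on a Polish space. Put $\Hb:=\Hb_0\oplus L^2(\nu)$. For a square-integrable predictable $\Hb$-valued process $Z=(Z^0,Z^1)$, write
$$
\int_0^tZ_s\,dM_s:=\int_0^t\la Z^0_s,dW_s\ra+\int_0^t\!\!\int Z^1_s(\zeta)\,\big(\mathsf N(ds,d\zeta)-ds\,\nu(d\zeta)\big),
$$
and let $M_t(e):=\int_0^te\,dM_s$ for $e\in\Hb$. The predictable covariation of $\int Z\,dM$ and $\int Z'dM$ is $\int\la Z,Z'\ra ds$. By the Kunita--Watanabe decomposition, each square-integrable martingale $N$ has an a.e.\ unique \emph{integrand} $Z$, for which the predictable covariation of $N$ with every $\int Z'dM$ is $\int\la Z,Z'\ra ds$. It satisfies
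\begin{equation}\label{eq:KW}
\E_x\int_0^T|Z_s|^2ds\le \E_x|N_T-N_0|^2 .
\end{equation}
No martingale representation property is assumed.

\begin{Assumption}\label{as:X}
The uncontrolled process $X$ is adapted, c\`adl\`ag and $E$-valued, with $X_0=x$ $\P_x$-a.s. The law $Q_x$ of $(X,W,\mathsf N)$ under $\P_x$ is Borel in $x$. For all $x$ and $t$, the conditional law of $\big(X_{t+\cdot},\,W_{t+\cdot}-W_t,\,\mathsf N((t,t+\cdot]\times\cdot)\big)$ given $\Fc_t$ is $Q_{X_t}$.
\end{Assumption}

\begin{Assumption}\label{as:theta}
The function $\theta=(\theta^0,\theta^1):E\times U\to\Hb$ is Borel and is continuous in $a$. Moreover, $|\theta|\le K$ for a constant $K\ge1$, and $\theta^1\ge-1$.
\end{Assumption}

\begin{Assumption}\label{as:r}
The reward $r:[0,\infty)\times E\times U\to\R$ is continuous in $a$. There are a finite measure $\mu$ on $(0,\infty)$, of total mass $K_0$, and a Borel function $\dot r$ with $|\dot r|\le1$, such that
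$$
r(t,x,a)=-\int_{(t,\infty)}\dot r(u,x,a)\,\mu(du),\qquad K_1:=\int_0^\infty\|r(t)\|\,dt<\infty .
$$
\end{Assumption}

In particular, $\|r\|\le K_0$ and $\|r(t)-r(s)\|\le\mu((s,t])$ for $s<t$.

An \emph{admissible control} is a predictable $\Pc(U)$-valued process $\pi$. Its density process solves
$$
L^\pi_t=1+\int_0^tL^\pi_{s-}\,\theta^{\pi_s}(X_{s-})\,dM_s .
$$
This is a nonnegative martingale, and $\E_x(L_t^\pi)^2\le e^{K^2t}$ by Gronwall's inequality. Under $L^\pi_T\cdot\P_x$, the process $W$ acquires the drift $(\theta^0)^{\pi_s}(X_s)$ on $[0,T]$, and the jump intensity is multiplied by $1+(\theta^1)^{\pi_s}(X_{s-})$. The value of $\pi$ is
$$
V^\pi(t,x):=\int_0^\infty\E_x\big[L^\pi_s\,r^{\pi_s}(t+s,X_s)\big]ds,\qquad J^\pi(x):=V^\pi(0,x).
$$

\begin{Remark}
Assumption \ref{as:X} is the usual Markov property of a well-posed stochastic equation together with its noise. For Brownian SDEs on $\R^d$, weak existence and uniqueness in law suffice, since the law of $(X,W)$ is then unique \cite{Cherny}. If $dX=b_0(X)dt+\sigma(X)dW$, our model is the weak formulation of
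$$
dX_t=b^{\pi_t}(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad b(x,a)=b_0(x)+\sigma(x)\theta(x,a).
$$
The model of \cite{WYZZ} corresponds to $b_0=0$, $\theta=\sigma^T(\sigma\sigma^T)^{-1}b$ and $\mu(du)=\|\partial_tr(u)\|du$. Assumption \ref{as:r} also allows $r=\delta(t)f(x,a)$, where $f$ is bounded, Borel and continuous in $a$, and $\delta$ is any integrable right-continuous function of bounded variation.
\end{Remark}

A \emph{feedback} is a Borel map $\pi:E\to\Pc(U)$, used as the control $\pi_s=\pi(X_{s-})$. Since $X_{s-}=X_s$ for a.e.\ $s$, we omit left limits in integrands. Let $L^\pi_{t,s}$, $s\ge t$, be the density process restarted from $1$ at time $t$, so that $L^\pi_s=L^\pi_tL^\pi_{t,s}$. For a feedback $\pi$, put $P^\pi_tf(x):=\E_x[L^\pi_tf(X_t)]$. By Assumption \ref{as:X} and the measurable dependence of stochastic integrals on a parameter \cite{SY}, $(P_t^\pi)$ is a Borel Markov semigroup, and
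\begin{equation}\label{eq:markov}
\E_x\big[L^\pi_{t,s}f(X_s)\,\big|\,\Fc_t\big]=P^\pi_{s-t}f(X_t).
\end{equation}
The control $\pi'\otimes_\eps\pi$ follows $\pi'$ on $[0,\eps]$ and $\pi$ afterwards.

\begin{Definition}\label{def:eq}
A feedback $\pi^*$ is an equilibrium if, for every $x\in E$ and every admissible $\pi'$,
\begin{equation}\label{eq:def}
\limsup_{\eps\to0+}\frac{J^{\pi'\otimes_\eps\pi^*}(x)-J^{\pi^*}(x)}{\eps}\le0 .
\end{equation}
\end{Definition}

The semigroup and the resolvent of the uncontrolled process are
$$
P_tf(x):=\E_xf(X_t),\qquad Rf:=\int_0^\infty e^{-t}P_tf\,dt .
$$
A Borel set $\Gamma\subset E$ is \emph{negligible} if $R\mathbf 1_\Gamma\equiv0$. Throughout, we put
$$
T_0:=\frac1{4K^2},\qquad \|Z\|_x:=\Big(\E_x\int_0^{T_0}|Z_s|^2ds\Big)^{1/2}.
$$
Every admissible $\pi$ satisfies
\begin{equation}\label{eq:L1}
\E_x|L^\pi_t-1|\le(e^{K^2t}-1)^{1/2}\le\tfrac32K\sqrt t,\qquad t\le T_0 .
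\end{equation}

\section{Characterization of Equilibrium without Nondegeneracy}\label{sec:char}

Value functions in this model need not be continuous, so we differentiate them only along the noise. For a bounded Borel function $v$ and $h>0$, define $\nabla_hv(x)\in\Hb$ by
$$
\la\nabla_hv(x),e\ra:=\frac1h\,\E_x\big[v(X_h)M_h(e)\big],\qquad e\in\Hb .
$$
Set $\nabla v(x):=\lim_{n\to\infty}\nabla_{1/n}v(x)$ if this limit exists in $\Hb$, and $\nabla v(x):=0$ otherwise. Then $\nabla v$ is Borel. The Hamiltonian and the gap of a feedback $\pi$ are
\begin{align*}
H(x,z,\varpi)&:=\la\theta^\varpi(x),z\ra+r^\varpi(0,x),\\
\Delta^\pi(x)&:=\max_{\varpi\in\Pc(U)}H\big(x,\nabla J^\pi(x),\varpi\big)-H\big(x,\nabla J^\pi(x),\pi(x)\big)\ \ge0 .
\end{align*}
By the measurable maximum theorem, some feedback $\hat\pi$ attains this maximum at every $x$.

\begin{Theorem}[A necessary and sufficient condition]\label{thm:char}
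Let Assumptions \ref{as:X}--\ref{as:r} hold. A feedback $\pi$ is an equilibrium if and only if $\{\Delta^\pi>0\}$ is negligible. In that case, for all $x\in E$, all admissible $\pi'$ and all $0<\eps\le T_0$,
\begin{equation}\label{eq:rate}
J^{\pi'\otimes_\eps\pi}(x)-J^\pi(x)\le\omega(\eps):=6KK_0\,\eps^{3/2}+2\eps\,\mu((0,\eps])=o(\eps).
\end{equation}
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:char}}

We fix a feedback $\pi$ and prepare three lemmas. The first shows that $J^\pi$ solves a stationary equation with a bounded source. Define
\begin{equation}\label{eq:g}
g^\pi:=\int_{(0,\infty)}P^\pi_u\big[\dot r^\pi(u,\cdot)\big]\,\mu(du),\qquad f^\pi:=r^\pi(0,\cdot)+g^\pi .
\end{equation}

\begin{Lemma}\label{lm:dynkin}
We have $\|J^\pi\|\le K_1$, $\|g^\pi\|\le K_0$, $\|f^\pi\|\le2K_0$ and $\|V^\pi(t,\cdot)-J^\pi\|\le K_0t$. Moreover,
\begin{equation}\label{eq:dynkin}
J^\pi=P^\pi_tJ^\pi+\int_0^tP^\pi_sf^\pi\,ds,\qquad t\ge0 .
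\end{equation}
\end{Lemma}

\begin{proof}
The first three bounds are immediate. The fourth follows from $\int_0^\infty\mu((s,s+t])ds\le K_0t$. By the semigroup property,
$$
J^\pi-P^\pi_tJ^\pi=\int_0^tP^\pi_s[r^\pi(0)]\,ds+\int_0^\infty P^\pi_s\big[r^\pi(s)-r^\pi((s-t)^+)\big]ds .
$$
The last bracket is the integral of $\dot r^\pi(u)\mu(du)$ over those $u>0$ for which $u\le s<u+t$. By Fubini's theorem, the last term equals
$$
\int\mu(du)\int_0^tP^\pi_{s+u}[\dot r^\pi(u)]\,ds=\int_0^tP^\pi_sg^\pi\,ds .\qedhere
$$
\end{proof}

The next lemma takes the place of the It\^o--Krylov formula. Its first step solves a linear BSDE in a general filtration, as in \cite{EH}. Its second step is an explicit form of the Markovian representation of integrands in \cite{CJPS}.

\begin{Lemma}\label{lm:ito}
Put $z:=\nabla J^\pi$ and fix $x\in E$. Then $\|z(X)\|_x\le C_0:=2K_1+K_0$. There is a square-integrable $\P_x$-martingale $N$ on $[0,T_0]$, with $N_0=0$ and integrand $z(X)$, such that
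\begin{equation}\label{eq:Y}
Y_t:=J^\pi(x)-\int_0^t\big(f^\pi+\la\theta^\pi,z\ra\big)(X_s)\,ds+N_t
\end{equation}
equals $J^\pi(X_t)$ a.s.\ for each $t\le T_0$. For every admissible $\pi'$ and $t\le T_0$,
\begin{equation}\label{eq:ito}
\E_x\big[L^{\pi'}_tJ^\pi(X_t)\big]=J^\pi(x)+\E_x\int_0^tL^{\pi'}_s\big(\la\theta^{\pi'_s}-\theta^\pi,z\ra-f^\pi\big)(X_s)\,ds .
\end{equation}
Finally, the set on which $\nabla_{1/n}J^\pi$ does not converge is negligible.
\end{Lemma}

\begin{proof}
{\bf Step 1.} For a predictable $Z$ with $\|Z\|_x<\infty$, put $F^Z_s:=f^\pi(X_s)+\la\theta^\pi(X_s),Z_s\ra$. Let $\Phi(Z)$ be the integrand of the martingale
$$
N^Z_t:=\E_x\Big[J^\pi(X_{T_0})+\int_0^{T_0}F^Z_s\,ds\,\Big|\,\Fc_t\Big].
$$
By \eqref{eq:KW}, $\Phi$ is Lipschitz for $\|\cdot\|_x$ with constant $K\sqrt{T_0}=1/2$, and $\|\Phi(0)\|_x\le K_1+2K_0T_0\le C_0/2$. Hence $\Phi$ has a fixed point $Z$, and $\|Z\|_x\le C_0$. Put $\bar Y_t:=N^Z_t-\int_0^tF^Z_sds$, so that $\bar Y_{T_0}=J^\pi(X_{T_0})$.

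For any admissible $\pi'$, the product rule shows that
\begin{equation}\label{eq:product}
L^{\pi'}_{t,s}\bar Y_s-\int_t^sL^{\pi'}_{t,u}\Big(\la\theta^{\pi'_u}(X_u)-\theta^\pi(X_u),Z_u\ra-f^\pi(X_u)\Big)du,\qquad t\le s\le T_0,
\end{equation}
is a local martingale. It is a martingale because $\sup_sL^{\pi'}_{t,s}$, $\sup_s|\bar Y_s|$ and $\int_0^{T_0}|Z_u|du$ are square integrable. Taking $\pi'=\pi$ and using \eqref{eq:markov} and \eqref{eq:dynkin}, we get
$$
\bar Y_t=\Big(P^\pi_{T_0-t}J^\pi+\int_0^{T_0-t}P^\pi_uf^\pi du\Big)(X_t)=J^\pi(X_t)\quad\text{a.s.}
$$

{\bf Step 2.} We identify $Z$. Let $t+h\le T_0$ and $e\in\Hb$, and put $I:=M_{t+h}(e)-M_t(e)$. By Assumption \ref{as:X},
\begin{align*}
\la\nabla_hJ^\pi(X_t),e\ra&=\frac1h\E_x\big[(\bar Y_{t+h}-\bar Y_t)I\,\big|\,\Fc_t\big]\\
&=\E_x\Big[\frac1h\int_t^{t+h}\la Z_s,e\ra ds\,\Big|\,\Fc_t\Big]-\frac1h\E_x\Big[I\int_t^{t+h}F^Z_sds\,\Big|\,\Fc_t\Big].
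\end{align*}
We have $\E_x[I^2|\Fc_t]=h|e|^2$. Apply the Cauchy--Schwarz inequality to the last term and let $e$ run over a countable dense subset of the unit ball. This gives
$$
|\nabla_hJ^\pi(X_t)-Z_t|\le\E_x\Big[\frac1h\int_t^{t+h}|Z_s-Z_t|\,ds\,\Big|\,\Fc_t\Big]+\E_x\Big[\int_t^{t+h}|F^Z_s|^2ds\,\Big|\,\Fc_t\Big]^{1/2}.
$$
Take $h=1/n\to0$. The second term tends to zero a.s. The average inside the first term tends to zero $dt\otimes\P_x$-a.e., by Lebesgue's differentiation theorem. It is dominated by $|Z_t|$ plus the Hardy--Littlewood maximal function of $|Z|$, and this sum belongs to $L^2(dt\otimes\P_x)$. Conditional dominated convergence therefore gives $\nabla_{1/n}J^\pi(X_t)\to Z_t$ a.s., for a.e.\ $t\le T_0$.

Thus $Z=z(X)$ a.e., and \eqref{eq:Y} holds with $Y=\bar Y$ and $N=N^Z-N^Z_0$. Taking expectations in \eqref{eq:product}, started at time $0$, gives \eqref{eq:ito}. The set $\Gamma$ of nonconvergence satisfies $\int_0^{T_0}P_s\mathbf 1_\Gamma(x)ds=0$. Since $x$ is arbitrary, the Markov property shows that $\Gamma$ is negligible.
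\end{proof}

The function $g^\pi$ is only bounded and measurable. This is enough for verification, because a deviation of length $\eps$ changes the law of the path by $O(\sqrt\eps)$ in total variation.

\begin{Lemma}\label{lm:gain}
For $x\in E$, $0<\eps\le T_0$ and an admissible $\pi'$, put
$$
I(\pi'):=\E_x\int_0^\eps L^{\pi'}_s\Big[H\big(X_s,\nabla J^\pi(X_s),\pi'_s\big)-H\big(X_s,\nabla J^\pi(X_s),\pi(X_s)\big)\Big]ds .
$$
Then $\big|J^{\pi'\otimes_\eps\pi}(x)-J^\pi(x)-I(\pi')\big|\le\omega(\eps)$.
\end{Lemma}

\begin{proof}
By \eqref{eq:markov},
$$
J^{\pi'\otimes_\eps\pi}(x)=\E_x\Big[\int_0^\eps L^{\pi'}_sr^{\pi'_s}(s,X_s)\,ds+L^{\pi'}_\eps V^\pi(\eps,X_\eps)\Big].
$$
Replacing $r(s,\cdot)$ by $r(0,\cdot)$ in the integral produces an error $\rho(\pi')$ with $|\rho(\pi')|\le\eps\mu((0,\eps])$. Put
$$
\xi:=V^\pi(\eps,X_\eps)-J^\pi(X_\eps)-\int_0^\eps g^\pi(X_s)\,ds .
$$
This variable does not depend on $\pi'$, and $|\xi|\le2K_0\eps$ by Lemma \ref{lm:dynkin}. From \eqref{eq:ito} and the martingale property of $L^{\pi'}$,
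$$
J^{\pi'\otimes_\eps\pi}(x)-J^\pi(x)=I(\pi')+\E_x[L^{\pi'}_\eps\xi]+\rho(\pi').
$$
For $\pi'=\pi$ this reads $0=\E_x[L^\pi_\eps\xi]+\rho(\pi)$. Subtract the two identities. By \eqref{eq:L1}, $\E_x|(L^{\pi'}_\eps-L^\pi_\eps)\xi|\le6KK_0\eps^{3/2}$, and the claim follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:char}]
The bracket in $I(\pi')$ is at most $\Delta^\pi(X_s)$. If $\{\Delta^\pi>0\}$ is negligible, then $I(\pi')\le0$, and Lemma \ref{lm:gain} gives \eqref{eq:rate}.

Conversely, let $\pi$ be an equilibrium. Put $\varphi:=\Delta^\pi\wedge1$ and $\varphi_\eps:=\eps^{-1}\int_0^\eps P_s\varphi\,ds$. For the maximizing feedback $\hat\pi$, \eqref{eq:L1} gives
$$
I(\hat\pi)\ge\E_x\int_0^\eps L^{\hat\pi}_s\varphi(X_s)\,ds\ge\eps\varphi_\eps(x)-\tfrac32K\eps^{3/2}.
$$
By \eqref{eq:def} and Lemma \ref{lm:gain}, $\varphi_\eps(x)\to0$ for every $x$. Since $0\le\varphi_\eps\le1$, we get $R\varphi_\eps\to0$ pointwise. On the other hand, $\|RP_s\varphi-R\varphi\|\le2s$, so $R\varphi_\eps\to R\varphi$. Hence $R\varphi\equiv0$.
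\end{proof}

\section{Existence of Equilibrium under an Absolutely Continuous Resolvent}\label{sec:exist}

The next condition involves only the uncontrolled process. In potential theory it is known as Meyer's hypothesis (L), or the existence of a reference measure \cite[Chapter V]{BlG}.

\begin{Assumption}\label{as:L}
There is a $\sigma$-finite measure $m_0$ on $E$ such that $R(x,\cdot)\ll m_0$ for every $x\in E$.
\end{Assumption}

\begin{Theorem}[Existence of equilibrium]\label{thm:exist}
Under Assumptions \ref{as:X}--\ref{as:r} and \ref{as:L}, an equilibrium exists, and every equilibrium satisfies \eqref{eq:rate}. Moreover, every sequence of equilibria has a subsequence whose value functions converge pointwise to the value function of an equilibrium.
\end{Theorem}

To state the consequences, consider on a manifold $E$ the Stratonovich equation
\begin{equation}\label{eq:strat}
dX_t=A_0(X_t)\,dt+\sum_{i=1}^\ell A_i(X_t)\circ dW^i_t ,
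\end{equation}
with $\Hb=\R^\ell$. Let $\mathfrak L$ be the Lie algebra generated by all of $A_0,A_1,\dots,A_\ell$, and let $\mathfrak L(x)\subset T_xE$ be the space of its values at $x$.

\begin{Proposition}\label{prop:L}
Assumption \ref{as:L} holds in each of the following cases.
\begin{itemize}
\item[(i)] $R$ maps bounded Borel functions to continuous functions.
\item[(ii)] $X$ solves \eqref{eq:strat} without explosion, the $A_i$ are smooth, and $\mathfrak L(x)=T_xE$ for all $x$.
\item[(iii)] $X_t=(\tau+t,X'_t)$ with $\tau\in\R$, where all transition probabilities of the Markov process $X'$ at positive times are absolutely continuous with respect to one $\sigma$-finite measure $m'$.
\end{itemize}
\end{Proposition}

\begin{Remark}
Case (i) includes finite-state chains with controlled rates, strong Feller jump diffusions, and the stochastic heat equation on an interval with additive space-time white noise \cite{DZ}. Case (ii) includes the kinetic model $dX^1=X^2dt$, $dX^2=\theta(X,a)dt+dW$. Case (iii) covers time-dependent $\theta$ and $r$. In particular, it covers running rewards that stop at a finite maturity.
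\end{Remark}

In the elliptic case we recover a strong solution of the EHJB system.

\begin{Corollary}\label{cor:elliptic}
Let $\sigma:\R^d\to\R^{d\times\ell}$ be bounded and uniformly continuous, with $\sigma\sigma^T$ uniformly elliptic. Let $b(x,a)$ be bounded, Borel and continuous in $a$, and let Assumption \ref{as:r} hold. Then the problem with drift $b$ and diffusion coefficient $\sigma$ has an equilibrium. For every equilibrium $\pi$ and $1<p<\infty$, we have $V^\pi\in W^{1,2,\mathrm{ul}}_p$, $J^\pi\in W^{2,\mathrm{ul}}_p$, and
\begin{align}
0&=g^\pi+\tfrac12\tr(\sigma\sigma^TD_x^2J^\pi)+\max_{a\in U}\big\{b(x,a)\cdot D_xJ^\pi+r(0,x,a)\big\}&&\text{a.e.\ on }\R^d,\label{eq:E1}\\
0&=\partial_tV^\pi+\tfrac12\tr(\sigma\sigma^TD_x^2V^\pi)+b^\pi\cdot D_xV^\pi+r^\pi&&\text{a.e.\ on }[0,\infty)\times\R^d.\label{eq:E2}
\end{align}
If $r$ satisfies \cite[Assumption 2.1]{WYZZ} with H\"older exponent $\alpha$, then $g^\pi=\partial_tV^\pi(0,\cdot)$, and $\partial_tV^\pi$ is bounded and $\alpha/2$-H\"older in $t$, uniformly in $x$.
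\end{Corollary}

If $E$ and the $A_i$ are real-analytic, Nagano's theorem \cite{Nagano} partitions $E$ into maximal connected immersed submanifolds $O$ with $T_xO=\mathfrak L(x)$ for all $x\in O$. These are called \emph{leaves}. The local flow of any element of $\mathfrak L$ restricts to a local flow on each leaf.

\begin{Theorem}[Analytic vector fields]\label{thm:analytic}
Let $E$ and $A_0,\dots,A_\ell$ be real-analytic, suppose that \eqref{eq:strat} does not explode, and let Assumptions \ref{as:theta} and \ref{as:r} hold. Then $X$ never leaves the leaf of its initial point, and the problem restricted to any leaf has an equilibrium. Consequently, by the axiom of choice, there is a map $\pi^*:E\to\Pc(U)$ that is Borel on each leaf and satisfies \eqref{eq:def} and \eqref{eq:rate} at every $x\in E$. If there are only countably many leaves, then $\pi^*$ is Borel.
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:exist}}

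We may assume that $m_0$ is a probability measure. Put $m(\Gamma):=\int R\mathbf 1_\Gamma\,dm_0$. Then
\begin{equation}\label{eq:null}
m(\Gamma)=0\quad\Longleftrightarrow\quad\Gamma\text{ is negligible}.
\end{equation}
Indeed, if $m(\Gamma)=0$, then $R\mathbf 1_\Gamma=0$ $m_0$-a.e. By Assumption \ref{as:L}, $RR\mathbf 1_\Gamma=\int_0^\infty se^{-s}P_s\mathbf 1_\Gamma\,ds$ vanishes everywhere, so $\Gamma$ is negligible. The converse is clear.

Let $\Pi$ be the set of feedbacks modulo $m$-a.e.\ equality. By \eqref{eq:null}, equivalent feedbacks have the same density process under every $\P_x$, and the same value function. Give $\Pi$ the coarsest topology for which the maps
$$
\pi\mapsto\int_E\int_U\phi(x,a)\,\pi(x,da)\,m(dx),\qquad\phi\in L^1(m;C(U)),
$$
are continuous. By the theory of Young measures \cite[Chapter IV]{Warga}, $\Pi$ is a convex, compact and metrizable subset of the dual of $L^1(m;C(U))$ with its weak-$*$ topology.

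The key observation is that weak convergence in the state variable becomes strong convergence after integration along the path.

\begin{Lemma}\label{lm:path}
Let $(h_n)$ be uniformly bounded Borel functions with $h_n\to0$ weak-$*$ in $L^\infty(m)$. Then $\int_0^th_n(X_s)ds\to0$ in $L^2(\P_x)$ for every $x\in E$ and $t\ge0$.
\end{Lemma}

\begin{proof}
Put $u_n(t,y):=\int_0^tP_sh_n(y)ds$. By \eqref{eq:null}, the finite measure $\int_0^tP_s(y,\cdot)ds$ has a density in $L^1(m)$. Hence $u_n(t,y)\to0$ for every $(t,y)$. The Markov property and bounded convergence give
$$
\E_x\Big(\int_0^th_n(X_s)\,ds\Big)^2=2\,\E_x\int_0^th_n(X_s)\,u_n(t-s,X_s)\,ds\to0 .\qedhere
$$
\end{proof}

If $\pi^n\to\pi$ in $\Pi$, the lemma applies to $h_n=\phi^{\pi^n}-\phi^\pi$ for any bounded Borel $\phi(x,a)$ that is continuous in $a$.

\begin{Lemma}\label{lm:cont}
If $\pi^n\to\pi$ in $\Pi$, then $V^{\pi^n}\to V^\pi$ pointwise and $\nabla J^{\pi^n}\to\nabla J^\pi$ in $L^2(m;\Hb)$.
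\end{Lemma}

\begin{proof}
{\bf Step 1.} Fix $x$ and $T$, and write $L^n:=L^{\pi^n}$. We show that $L^n_T\to L^\pi_T$ weakly in $L^2(\P_x)$. The sequence is bounded, so it suffices to identify the limit $\Lambda_T$ of a weakly convergent subsequence. Put $\Lambda_t:=\E_x[\Lambda_T|\Fc_t]$.

Let $s<t\le T$, let $e\in\Hb$, and let $\xi$ be bounded and $\Fc_s$-measurable. By Lemma \ref{lm:path}, the second expression below pairs a weakly convergent sequence with a strongly convergent one. Hence
\begin{align*}
\E_x\Big[\xi\int_s^tL^n_u\la\theta^{\pi^n}(X_u),e\ra du\Big]&=\E_x\Big[L^n_T\,\xi\int_s^t\la\theta^{\pi^n}(X_u),e\ra du\Big]\\
&\to\E_x\Big[\Lambda_T\,\xi\int_s^t\la\theta^\pi(X_u),e\ra du\Big]=\E_x\Big[\xi\int_s^t\Lambda_u\la\theta^\pi(X_u),e\ra du\Big].
\end{align*}
The processes $\xi\mathbf 1_{(s,t]}e$ span a dense subspace of the square-integrable predictable processes, and $L^n\theta^{\pi^n}(X)$ is bounded in that space. So $L^n\theta^{\pi^n}(X)\to\Lambda\theta^\pi(X)$ weakly. Stochastic integration is a bounded linear operator and is therefore weakly continuous. It follows that
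$$
\Lambda_T=1+\int_0^T\Lambda_u\theta^\pi(X_u)\,dM_u .
$$
After conditioning on $\Fc_t$, uniqueness for this linear equation gives $\Lambda=L^\pi$.

{\bf Step 2.} Fix $t\ge0$. We claim that
$$
\int_0^Tr^{\pi^n}(t+s,X_s)\,ds\to\int_0^Tr^\pi(t+s,X_s)\,ds\quad\text{in }L^2(\P_x).
$$
Freezing the time argument of $r$ on a grid of mesh $1/j$ changes each integral by at most $K_0/j$. The frozen integrals converge by Lemma \ref{lm:path}, and the claim follows. Combining it with Step 1, we obtain
$$
\E_x\Big[L^n_T\int_0^Tr^{\pi^n}(t+s,X_s)\,ds\Big]\to\E_x\Big[L^\pi_T\int_0^Tr^\pi(t+s,X_s)\,ds\Big].
$$
These expectations differ from $V^{\pi^n}(t,x)$ and $V^\pi(t,x)$ by at most $\int_T^\infty\|r(s)\|ds$. Letting $T\to\infty$ proves the first assertion.

{\bf Step 3.} Put $v_n:=J^{\pi^n}-J^\pi$ and $z_n:=\nabla J^{\pi^n}-\nabla J^\pi$. Subtract the decompositions \eqref{eq:Y}. We find that $v_n(X)$ has a modification of the form $v_n(x)-\int_0^\cdot F^n_sds+N^n$. Here $N^n$ is a square-integrable martingale with integrand $z_n(X)$, and $\|F^n\|_x\le2K_0+2KC_0$. It\^o's formula for the square and \eqref{eq:KW} give
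$$
c_n(x):=\|z_n(X)\|_x^2\le\E_x|N^n_{T_0}|^2\le\E_x|v_n(X_{T_0})|^2+2\,\|v_n(X)\|_x\,\|F^n\|_x .
$$
By Step 2 and bounded convergence, $c_n(x)\to0$ for every $x$. Also $c_n\le4C_0^2$. The Markov property now yields
$$
\int|z_n|^2dm=\int R|z_n|^2\,dm_0\le\sum_{k\ge0}e^{-kT_0}\int P_{kT_0}c_n\,dm_0\to0 .
$$
The same estimate, applied to $\nabla J^\pi$, shows that $\nabla J^\pi\in L^2(m;\Hb)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exist}]
For $\pi,\tilde\pi\in\Pi$, put
$$
\Psi(\pi,\tilde\pi):=\int_EH\big(x,\nabla J^\pi(x),\tilde\pi(x)\big)\,m(dx).
$$
The function $\la\theta(x,a),\nabla J^\pi(x)\ra+r(0,x,a)$ belongs to $L^1(m;C(U))$, so $\Psi(\pi,\cdot)$ is affine and continuous. Furthermore,
$$
\sup_{\tilde\pi\in\Pi}|\Psi(\pi^n,\tilde\pi)-\Psi(\pi,\tilde\pi)|\le K\|\nabla J^{\pi^n}-\nabla J^\pi\|_{L^2(m;\Hb)} .
$$
By Lemma \ref{lm:cont}, $\Psi$ is jointly continuous. Hence $\pi\mapsto\arg\max\Psi(\pi,\cdot)$ has a closed graph and nonempty convex values. The Kakutani--Fan--Glicksberg theorem \cite{Glicksberg} states that such a correspondence, on a nonempty compact convex subset of a locally convex Hausdorff space, has a fixed point.

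Since $\max\Psi(\pi,\cdot)=\Psi(\pi,\hat\pi)$, a feedback $\pi$ is a fixed point exactly when $\int\Delta^\pi dm=0$. By \eqref{eq:null} and Theorem \ref{thm:char}, the fixed points are exactly the equilibria, and they satisfy \eqref{eq:rate}. They form a closed subset of $\Pi$, so the last assertion follows from Lemma \ref{lm:cont}.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:L} and Corollary \ref{cor:elliptic}}

\begin{proof}[\bf Proof of Proposition \ref{prop:L}]
In case (i), take $m_0=\sum_k2^{-k}R(x_k,\cdot)$ for a dense sequence $(x_k)$. If $m_0(\Gamma)=0$, the continuous function $R\mathbf 1_\Gamma$ vanishes on a dense set, and hence everywhere. In case (iii), take $m_0=d\tau\otimes m'$ and use Fubini's theorem.

In case (ii) we may assume $\dim E\ge1$, and we take for $m_0$ a Riemannian volume. Let $\mathcal A:=A_0+\frac12\sum_{i\ge1}A_i^2$ and $\varrho:=R(x,\cdot)$. By It\^o's formula,
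\begin{equation}\label{eq:adj}
\int(\phi-\mathcal A\phi)\,d\varrho=\phi(x),\qquad\phi\in C_c^\infty(E).
\end{equation}
In a chart, the formal adjoint of $\mathcal A-1$ has the form $\frac12\sum_{i\ge1}A_i^2-A_0+\sum_{i\ge1}c_iA_i+c$, with smooth $c_i$ and $c$. By H\"ormander's theorem \cite{Hormander}, such an operator is hypoelliptic when $\mathfrak L$ spans every tangent space. So $\varrho$ has a smooth density on $E\setminus\{x\}$.

It remains to exclude an atom at $x$. In a chart centered at $x$, write $\mathcal A=\frac12\tr(\Sigma D^2)+\bar b\cdot D$, where $\Sigma=\sum_{i\ge1}A_iA_i^T$. We use the test functions $\phi_\eps(y)=\eps^j\phi(y/\eps)$.
\begin{itemize}
\item If $\Sigma(0)\ne0$, take $j=2$ and choose $\phi$ with $\tr(\Sigma(0)D^2\phi(0))\ne0$.
\item If $\Sigma(0)=0$, then $\Sigma(y)=O(|y|^2)$. Also $\bar b(0)=A_0(0)\ne0$, since otherwise $\mathfrak L(x)=\{0\}$. Take $j=1$ and choose $\phi$ with $\bar b(0)\cdot D\phi(0)\ne0$.
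\end{itemize}
In both cases $\phi_\eps\to0$ uniformly, while $\mathcal A\phi_\eps$ converges boundedly to a nonzero multiple of $\mathbf 1_{\{x\}}$. Hence \eqref{eq:adj} gives $\varrho(\{x\})=0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:elliptic}]
Take $dX=\sigma(X)dW$, which is well posed in law \cite{SV}, and $\theta=\sigma^T(\sigma\sigma^T)^{-1}b$. By Krylov's estimate \cite[Chapter 2]{K80}, Lebesgue-null sets are negligible. So Assumption \ref{as:L} holds and an equilibrium exists.

Let $\mathcal A^\pi:=\frac12\tr(\sigma\sigma^TD_x^2)+b^\pi\cdot D_x$. We use two standard consequences of the linear $L^p$ theory \cite{K08} and the It\^o--Krylov formula \cite[Section 2.10]{K80}.
\begin{itemize}
\item[(a)] For bounded Borel $\phi$, the function $u=\int_0^\infty e^{-s}P^\pi_s\phi\,ds$ lies in $W^{2,\mathrm{ul}}_p$, and $u-\mathcal A^\pi u=\phi$ a.e.
\item[(b)] For bounded Borel $\psi$ with $\|\psi(t)\|$ dominated by an integrable function of $t$, the function $u(t,\cdot)=\int_0^\infty P^\pi_s\psi(t+s)ds$ lies in $W^{1,2,\mathrm{ul}}_p$, and $\partial_tu+\mathcal A^\pi u+\psi=0$ a.e.
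\end{itemize}
Fact (b) with $\psi=r^\pi$ gives \eqref{eq:E2}. Integrating \eqref{eq:dynkin} against $e^{-t}dt$ gives $J^\pi=\int_0^\infty e^{-s}P^\pi_s(J^\pi+f^\pi)ds$. By (a), $J^\pi\in W^{2,\mathrm{ul}}_p$ and $\mathcal A^\pi J^\pi+f^\pi=0$ a.e. In particular, $D_xJ^\pi$ is bounded and H\"older continuous, and Taylor's formula gives $\nabla J^\pi=\sigma^TD_xJ^\pi$. Thus $\la\theta,\nabla J^\pi\ra=b\cdot D_xJ^\pi$. Fact (a), with zero drift and $\phi=\mathbf 1_\Gamma$, shows that negligible sets are Lebesgue-null. Hence $\Delta^\pi=0$ a.e.\ by Theorem \ref{thm:char}, which proves \eqref{eq:E1}.

Under \cite[Assumption 2.1]{WYZZ}, $\|\partial_tr(s)\|$ is integrable, and so is the local $\alpha/2$-H\"older constant of $s\mapsto\partial_tr(s)$ in the supremum norm. We may therefore differentiate under the integral to get $\partial_tV^\pi(t,\cdot)=\int_0^\infty P^\pi_s[\partial_tr^\pi(t+s)]ds$. The last assertions follow from this formula and \eqref{eq:g}.
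\end{proof}

\subsection{Proof of Theorem \ref{thm:analytic}}

The point is to show that the diffusion cannot leave its leaf in finite time. See \cite{CCDO} for related results on the geometry of degenerate diffusions.

\begin{proof}[\bf Proof of Theorem \ref{thm:analytic}]
Fix a leaf $O$ of dimension $k$. With its manifold topology, $O$ is Polish and $\sigma$-compact. So it is a Borel subset of $E$, and its two Borel structures agree. The vector fields restricted to $O$ satisfy the bracket condition of Proposition \ref{prop:L}(ii). By Theorem \ref{thm:exist}, it therefore suffices to prove that \eqref{eq:strat} does not explode as an equation on $O$. This is trivial if $k=0$. Let $k\ge1$ and $x\in O$, and let $\zeta$ be the explosion time in $O$. Before $\zeta$, the solution on $O$ coincides with $X$.

{\bf Step 1.} We show that $\dim\mathfrak L(X_\zeta)=k$ a.s.\ on $\{\zeta<\infty\}$. The inequality $\le$ holds because the rank is lower semicontinuous.

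The ring of germs of analytic functions is Noetherian. Hence $E$ is covered by countably many charts $G$, on each of which there are $Y_1,\dots,Y_n\in\mathfrak L$, including all the $A_i$, such that $[A_i,Y_j]=\sum_lc_{ij}^lY_l$ with analytic coefficients. By induction on the length of brackets, the $Y_j$ span $\mathfrak L(y)$ at each $y\in G$. In coordinates,
$$
(DY_j)A_i=(DA_i)Y_j+\sum_lc_{ij}^lY_l .
$$
It follows that the vector $\Upsilon$ of all $k\times k$ minors of $(Y_1,\dots,Y_n)$ satisfies $A_i\Upsilon=C_i\Upsilon$ for some smooth matrices $C_i$.

Let $s$ be a rational time with $X_s\in G$. Until $X$ leaves $G$, the process $\Upsilon(X)$ solves a homogeneous linear SDE, whose fundamental matrix is invertible. So if $\Upsilon(X_s)\ne0$, then $\Upsilon(X)$ does not vanish before that exit. Almost surely this holds for all $G$ and $s$ at once. On $\{\zeta<\infty\}$, choose $G$ and $s<\zeta$ with $X_{[s,\zeta]}\subset G$. Then $\Upsilon(X_\zeta)\ne0$, which gives the inequality $\ge$.

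{\bf Step 2.} Fix such a path with $\zeta<\infty$, and number the fields so that $Y_1,\dots,Y_k$ are independent at $X_\zeta$. Let $w$ range over a small disc through $X_\zeta$, of complementary dimension and transversal to these vectors. For $u$ in a small cube,
$$
(u,w)\mapsto e^{u_1Y_1}\circ\dots\circ e^{u_kY_k}(w)
$$
is a chart of $E$ around $X_\zeta$. Each slice $\{w=\text{const}\}$ lies in one leaf. The slices that meet $O$ are disjoint open subsets of $O$, so there are countably many of them.

Just before $\zeta$, the $w$-coordinate of $X$ is continuous and takes countably many values. It is therefore constant. Hence $X_t$ converges inside one slice, and so in the topology of $O$, as $t\uparrow\zeta$. This contradicts explosion at $\zeta$.

Thus every leaf carries an equilibrium. Choosing one on each leaf defines $\pi^*$.
\end{proof}

\section{Nonexistence of Equilibrium without Absolute Continuity}\label{sec:counter}

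We finally show that smoothness of the data cannot take the place of Assumption \ref{as:L}.

\begin{Theorem}[A smooth problem without equilibrium]\label{thm:counter}
Let $U=[-1,1]$ and $\Hb=\R^2$.
\begin{itemize}
\item[(i)] There is a problem on a four-dimensional manifold that satisfies the hypotheses of Theorem \ref{thm:analytic} and has no Borel feedback equilibrium.
\item[(ii)] There is a problem on $\R^7$, satisfying Assumptions \ref{as:X}--\ref{as:r}, that has no Borel feedback equilibrium. Its drift $b=b_0+\sigma\theta$, its diffusion coefficient $\sigma$ and its reward $r$ are bounded together with all their derivatives. The functions $b$ and $r$ are affine in $a$, and $r(t,\cdot)=0$ for $t\ge2$.
\end{itemize}
\end{Theorem}

The problem in (ii) satisfies Assumptions 2.1, 2.2 and 3.1 of \cite{WYZZ}, except for the ellipticity of $\sigma\sigma^T$.

\subsection{Proof of Theorem \ref{thm:counter}}

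We begin with a discrete obstruction. Each generation wants to do the opposite of what it expects from the next one, up to a bias $c$. On $\T^2:=\R^2/\mathbb Z^2$, let
$$
B:=\begin{pmatrix}2&1\\1&1\end{pmatrix}^{11},\qquad\lambda:=\Big(\frac{3-\sqrt5}2\Big)^{11},\qquad\kappa:=\frac1{200},\qquad c(y):=\frac12\cos(2\pi y_1).
$$
Let $\ev$ be the unit vector in the direction $(1,-(1+\sqrt5)/2)$. Then $B\ev=\lambda\ev$, $\ev_1>1/2$ and $\lambda/\kappa<1/100$. With $\xi$ standard normal, put
$$
\Kc S(y):=\E\,S(By+\kappa\xi\ev).
$$
If $|S|\le1$, comparing two shifted Gaussian densities in $L^1$ gives
\begin{equation}\label{eq:lip}
|\Kc S(y+u\ev)-\Kc S(y)|\le\frac{\lambda|u|}\kappa\le\frac{|u|}{100},\qquad y\in\T^2,\ u\in\R .
\end{equation}

\begin{Lemma}\label{lm:discrete}
There is no Borel $S:\T^2\to[-1,1]$ such that, with $q:=c-\Kc S$, we have $S=\sgn q$ a.e.\ on $\{|q|>1/10\}$.
\end{Lemma}

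\begin{proof}
Suppose that $S$ exists, and put $G:=\{|q|>1/5\}$. By \eqref{eq:lip}, $q$ is $4$-Lipschitz in the direction $\ev$. If $By\in G$ and $|\xi|<5$, then $q(By+\kappa\xi\ev)$ has the sign of $q(By)$ and has modulus greater than $1/10$. For each $\xi$, the map $y\mapsto By+\kappa\xi\ev$ preserves Lebesgue measure, and $\P(|\xi|\ge5)\le1/25$. By Fubini's theorem, for a.e.\ $y\in B^{-1}G$,
$$
\sgn q(By)\cdot\Kc S(y)\ge\frac{23}{25},\qquad\text{and hence}\qquad-\sgn q(By)\cdot q(y)\ge\frac{23}{25}-\frac12>\frac15 .
$$
Thus $B^{-1}G\subset G$ up to a null set. The two sets have equal measure, so they agree a.e. Consequently, $F:=\mathbf 1_G\sgn q$ satisfies $F\circ B=-F$ a.e.

This identity shows that $F$ has mean zero, and that the moduli of its Fourier coefficients are constant along the orbits of $B^T$ in $\mathbb Z^2\setminus\{0\}$. These orbits are infinite and $F\in L^2$, so $F=0$. That is, $|q|\le1/5$ a.e.

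Now take $u:=1/(2\ev_1)<1$, for which $c(y+u\ev)=-c(y)$. By \eqref{eq:lip},
$$
|\cos(2\pi y_1)|=|c(y)-c(y+u\ev)|\le\frac25+\frac1{100}\quad\text{for a.e.\ }y,
$$
which is false.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:counter}]
{\bf Step 1: the dynamics.} Let $\mathcal S$ be the quotient of $\R\times\T^2$ by $(\tau+1,y)\sim(\tau,By)$. It is a compact analytic three-manifold. On $E:=\mathcal S\times\R$, with coordinates $x=(\tau,y,w)$, consider
$$
A_0=\partial_\tau-\partial_w,\qquad A_1=\kappa'\lambda^{-\tau}\,\ev\cdot\partial_y,\qquad A_2=\partial_w .
$$
These analytic fields respect the identification because $B\ev=\lambda\ev$. The solution of \eqref{eq:strat}, which we take with its natural Brownian filtration, is
$$
\tau_s=\tau+s,\qquad y_s=y+\kappa'\ev\int_0^s\lambda^{-\tau-u}dW^1_u,\qquad w_s=w-s+W^2_s .
$$
At time $s=1+\tau'-\tau>0$, the point $(\tau_s,y_s)$ is identified with $(\tau',By_s)$. Here $By_s$ has the law of $By+\kappa(\tau,\tau')\xi\ev$, where
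$$
\kappa(\tau,\tau')^2=(\kappa'\lambda)^2\int_\tau^{1+\tau'}\lambda^{-2u}du .
$$
We choose $\kappa'>0$ so that $\kappa(0,0)=\kappa$. For each noise path, the solution map preserves the volume $d\tau\,dy\,dw$. So this volume is invariant, and negligible sets have volume zero.

The coordinate $w_s$ is independent of $(\tau_s,y_s)$ and has the Gaussian transition density $p_s(w,w')$ with mean $w-s$ and variance $s$. Therefore, for bounded Borel $f$,
\begin{equation}\label{eq:grad}
\|\partial_wP_sf\|\le s^{-1/2}\|f\|,\qquad\text{and}\qquad p_*:=\partial_wp_1(0,0)>0 .
\end{equation}

{\bf Step 2: the control problem.} The constants $\gamma\in(0,1/10]$ and $\beta\in(0,1/6]$ will be fixed below, in this order. We use the coordinates with $|\tau|<1/2$ and define the window $Q:=\{|\tau|<\gamma,\ |w|<\gamma\}$. Choose the following smooth functions.
\begin{itemize}
\item $k_0,k_1:[0,\infty)\to[0,1]$, with $k_0(0)=1$, $k_0=0$ on $[2,\infty)$, $k_1=1$ on $[3/4,5/4]$, and $k_1=0$ outside $(1/2,3/2)$.
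\item $\tilde c:\mathcal S\to[-1,1]$, with $\tilde c(\tau,y)=c(y)$ for $|\tau|\le1/10$.
\item $\phi(\tau,w)\ge0$, with compact support in $(-\gamma,\gamma)^2$ and $\iint\phi\,d\tau\,dw=1/p_*$. We regard $\phi$ as a function on $E$ supported in $Q$.
\end{itemize}
Set
$$
\theta(x,a):=(0,\beta a),\qquad r(t,x,a):=a\big[\beta k_0(t)\tilde c(\tau,y)-k_1(t)\phi(\tau,w)\big].
$$
Assumptions \ref{as:X}--\ref{as:r} hold. Given any feedback $\pi$, put
$$
\bar a(x):=\int_Ua\,\pi(x,da),\qquad S(y):=p_*\iint\phi(\tau,w)\,\bar a(\tau,y,w)\,d\tau\,dw\in[-1,1].
$$
In Steps 3 and 4 we choose $\gamma$ and $\beta$, independently of $\pi$, so that
\begin{equation}\label{eq:key}
|\partial_wJ^\pi(x)+\Kc S(y)|\le\frac1{10},\qquad x=(\tau,y,w)\in Q .
\end{equation}

{\bf Step 3: the main term.} Let $v_0:=-\int_0^2k_1(s)P_s[\bar a\phi]\,ds$. If $x\in Q$, only the times $s=1+\tau'-\tau$ with $|\tau'|<\gamma$ contribute, and $k_1(s)=1$ at those times. Hence
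$$
\partial_wv_0(x)=-\iint\phi(\tau',w')\,\partial_wp_{1+\tau'-\tau}(w,w')\,\E\,\bar a\big(\tau',By+\kappa(\tau,\tau')\xi\ev,w'\big)\,d\tau'dw' .
$$
Write $\mathsf n_\varsigma$ for the centered Gaussian density with standard deviation $\varsigma$. Since $|\bar a|\le1$,
$$
|\partial_wv_0(x)+\Kc S(y)|\le\sup\Big(\frac{|\partial_wp_{1+\tau'-\tau}(w,w')-p_*|}{p_*}+\|\mathsf n_{\kappa(\tau,\tau')}-\mathsf n_\kappa\|_{L^1}\Big),
$$
where the supremum is over $|\tau|,|\tau'|,|w|,|w'|<\gamma$. The right-hand side depends only on $\gamma$ and tends to zero with $\gamma$. Fix $\gamma$ so that it is at most $1/20$, and then fix $\phi$.

{\bf Step 4: the remainder.} Let $f$ be bounded and Borel. Condition on $W^1$ and apply It\^o's formula to the heat flow in $w$. This gives
$$
f(X_s)=\E_x[f(X_s)|W^1]+\int_0^s\chi_u\,dW^2_u,\qquad\chi_u:=\int\partial_wp_{s-u}(w_u,w')f(\tau_s,y_s,w')\,dw' .
$$
We have $\E_x[\chi_u|\Fc_u]=\partial_wP_{s-u}f(X_u)$ and $dL^\pi_u=\beta\bar a(X_u)L^\pi_udW^2_u$. The It\^o isometry, in the filtration enlarged by $W^1$, yields
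\begin{equation}\label{eq:duhamel}
P^\pi_sf=P_sf+\beta\int_0^sP^\pi_u\big[\bar a\,\partial_wP_{s-u}f\big]du .
\end{equation}
For bounded Borel $\psi$ on $[0,2]\times E$, define
$$
\mathcal G\psi:=\int_0^2P_s\psi(s)\,ds,\qquad\mathcal G^\pi\psi:=\int_0^2P^\pi_s\psi(s)\,ds,\qquad\mathcal T\psi(u):=\bar a\int_u^2\partial_wP_{s-u}\psi(s)\,ds .
$$
By \eqref{eq:grad}, $\|\mathcal T\psi\|\le3\|\psi\|$. Likewise, $\mathcal G\psi$ is continuously differentiable in $w$, with $\|\partial_w\mathcal G\psi\|\le3\|\psi\|$. By \eqref{eq:duhamel}, $\mathcal G^\pi=\mathcal G+\beta\mathcal G^\pi\mathcal T$. Since $3\beta\le1/2$, we may iterate this identity to get
$$
J^\pi=\mathcal G^\pi r^\pi=v_0+\mathcal G\psi',\qquad\psi':=\beta k_0\bar a\tilde c+\sum_{j\ge1}\beta^j\mathcal T^jr^\pi .
$$
Here $\|\psi'\|\le\beta+6\beta(1+\|\phi\|)$. Fix $\beta:=1/\big(60(7+6\|\phi\|)\big)$. Then $\|\partial_w\mathcal G\psi'\|\le1/20$, which proves \eqref{eq:key}. The same representation shows that $\partial_wJ^\pi$ is bounded on $E$.

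{\bf Step 5: proof of (i).} By Gaussian integration by parts, the second component of $\nabla_hJ^\pi(x)$ equals $\E_x[\partial_wJ^\pi(X_h)]$. The set $Q$ is open, and $y_h$ moves only in the direction $\ev$. Hence \eqref{eq:key} and \eqref{eq:lip} give
$$
\big|(\nabla J^\pi)_2(x)+\Kc S(y)\big|\le\frac1{10}
$$
at every $x\in Q$ where $\nabla_{1/n}J^\pi(x)$ converges. By Lemma \ref{lm:ito} and Step 1, this holds for a.e.\ $x\in Q$. On $Q$, the Hamiltonian of the action $a$ is
$$
\beta a\big[(\nabla J^\pi)_2(x)+c(y)\big].
$$
With $q:=c-\Kc S$, the bracket has the sign of $q(y)$ for a.e.\ $x\in Q$ such that $|q(y)|>1/10$.

Suppose that $\pi$ is an equilibrium. By Theorem \ref{thm:char} and Step 1, $\Delta^\pi=0$ a.e. So $\bar a(x)=\sgn q(y)$ for a.e.\ $x\in Q$ with $|q(y)|>1/10$. By Fubini's theorem, $S=\sgn q$ a.e.\ on $\{|q|>1/10\}$. This contradicts Lemma \ref{lm:discrete}.

{\bf Step 6: proof of (ii).} By Whitney's theorem, $\mathcal S$ embeds smoothly in $\R^6$. Extend the vector fields $\partial_\tau$ and $A_1$ and the function $\tilde c$ smoothly to $\R^6$, with compact support. Take $w$ as the seventh coordinate, and extend $\phi$ smoothly to $\R^7$ with compact support. In It\^o form the coefficients are $\sigma=(A_1,A_2)$ and $b_0=A_0+\frac12(DA_1)A_1$, and all the data have the stated properties. A process started in $\mathcal S\times\R$ stays there. So a Borel equilibrium on $\R^7$ would restrict to a Borel equilibrium on $\mathcal S\times\R$, contrary to (i).
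\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227.

\bibitem{BWYZ} E. Bayraktar, Z. Wang, X. Yu and K. Zhang. Equilibrium for time-inconsistent mean field games: a systematic analysis by entropy regularization. arXiv:2605.14363.

\bibitem{Benes} V. E. Bene\v s. Existence of optimal stochastic control laws. \emph{SIAM J. Control} 9, 1971.

\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci. On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.} 21, 2017.

\bibitem{BlG} R. M. Blumenthal and R. K. Getoor. \emph{Markov Processes and Potential Theory}. Academic Press, 1968.

\bibitem{Borkar} V. S. Borkar. A topology for Markov controls. \emph{Appl. Math. Optim.} 20, 1989.

\bibitem{BG} V. S. Borkar and M. K. Ghosh. Stochastic differential games: occupation measure based approach. \emph{J. Optim. Theory Appl.} 73, 1992.

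\bibitem{CCDO} T. Cass, D. Crisan, P. Dobson and M. Ottobre. Long-time behaviour of degenerate diffusions: UFG-type SDEs and time-inhomogeneous hypoelliptic processes. arXiv:1805.01350.

\bibitem{Cherny} A. S. Cherny. On the uniqueness in law and the pathwise uniqueness for stochastic differential equations. \emph{Theory Probab. Appl.} 46, 2002.

\bibitem{CJPS} E. \c Cinlar, J. Jacod, P. Protter and M. J. Sharpe. Semimartingales and Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 54, 1980.

\bibitem{DZ} G. Da Prato and J. Zabczyk. \emph{Ergodicity for Infinite Dimensional Systems}. Cambridge University Press, 1996.

\bibitem{EH} N. El Karoui and S.-J. Huang. A general result of existence and uniqueness of backward stochastic differential equations. In \emph{Backward Stochastic Differential Equations}, Pitman Res. Notes Math. 364, 1997.

\bibitem{Glicksberg} I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.} 3, 1952.

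\bibitem{HLP} S. Hamad\`ene, J.-P. Lepeltier and S. Peng. BSDEs with continuous coefficients and stochastic differential games. In \emph{Backward Stochastic Differential Equations}, Pitman Res. Notes Math. 364, 1997.

\bibitem{HP} C. Hern\'andez and D. Possama\"i. Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{Hormander} L. H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.} 119, 1967.

\bibitem{K80} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{K08} N. V. Krylov. \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}. American Mathematical Society, 2008.

\bibitem{Levy} Y. Levy. Discounted stochastic games with no stationary Nash equilibrium: two examples. \emph{Econometrica} 81, 2013. (The corrigendum with A. McLennan, \emph{Econometrica} 83, 2015, concerns the second example, which is not used here.)

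\bibitem{LMW1} Q. L\"u, B. Ma and H. Wang. Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.

\bibitem{LMW2} Q. L\"u, B. Ma and H. Wang. Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations. arXiv:2612.35173.

\bibitem{Nagano} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan} 18, 1966.

\bibitem{Simon} R. S. Simon. Games of incomplete information, ergodic theory, and the measurability of equilibria. \emph{Israel J. Math.} 138, 2003.

\bibitem{SY} C. Stricker and M. Yor. Calcul stochastique d\'ependant d'un param\`etre. \emph{Z. Wahrsch. Verw. Gebiete} 45, 1978.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem{Strotz} R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.} 23, 1955.

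\bibitem{WYZZ} Z. Wang, X. Yu, J. Zhang and Z. Zhou. Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321.

\bibitem{WZ} Z. Wang and Z. Zhou. Existence of relaxed equilibrium for time-inconsistent mean field games: a set-valued fixed point approach. arXiv:2608.24016.

\bibitem{Warga} J. Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\bibitem{Yong} J. Yong. Time-inconsistent optimal control problems and the equilibrium HJB equation. \emph{Math. Control Relat. Fields} 2, 2012.

\end{thebibliography}

\end{document}
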